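\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gum}{\textnormal{Gum}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Limit laws for the estimated maximal deviation]{How does the estimated maximal deviation of a smooth mean fluctuate? Limit laws for arbitrary extremal sets and an exact test}
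\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relevant deviations of a smoothly varying mean from a benchmark can be detected by the sup-norm of a local linear estimator. B\"ucher, Dette and Heinrichs derived the limit law of this statistic when the set of extremal points has positive Lebesgue measure. For isolated extremal points their limit is $-\infty$, and their tests rest on a stochastic upper bound. We determine the asymptotic distribution for every mean with a Lipschitz continuous second derivative. No shape constraint is needed, and the long-run variance may depend on time. There is a Poisson, a critical and a Gaussian regime. In the Poisson regime an explicit monotone transformation of the statistic always has a Gumbel limit. An affine standardization need not have one: for constant variance and polynomial bandwidths we identify all its subsequential limits, and construct one mean function that produces each of them. Finally, we give a test that attains the level and the power of the oracle calibration uniformly over the smoothness class if the bandwidth satisfies $nh_n^7\log^{13}n\to0$, and we prove that no test does so otherwise.
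\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Much of change point analysis deals with means that are constant between a few jumps; see \cite{AH13} for a review. For temperature records and similar data, a smooth trend is the more plausible description. Some change is then always present, and the question is whether it is large enough to matter. Given observations $X_{i,n}=\mu(i/n)+\eps_{i,n}$, a benchmark $g(\mu)$ and a tolerance $\Delta\ge0$, this leads to the hypotheses
\begin{equation}\label{hyp}
H_0:\ d_\infty=\sup_{t\in[x_0,x_1]}|\mu(t)-g(\mu)|\le\Delta\qquad\text{vs.}\qquad H_1:\ d_\infty>\Delta .
\end{equation}

Following the mass excess approach of \cite{DW19}, \cite{BDH21} proposed to test \eqref{hyp} with a plug-in estimator $\hat d_{\infty,n}$, built from a bias corrected local linear smoother with bandwidth $h_n$. Their main result (Theorem~3.1; we use the numbering of the arXiv version) depends on the set $\Ec$ on which the supremum in \eqref{hyp} is attained. If $\Ec$ has positive Lebesgue measure, the standardized statistic has a Gumbel limit. If $\Ec$ is a null set and a local concavity condition holds, it diverges to $-\infty$. For this case their Theorem~4.2 provides a stochastic upper bound. The distribution of $\hat d_{\infty,n}$ is thus left open for a mean with a single peak, and for a strictly monotone trend.

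Later work has taken other directions. \cite{H26} allows for a time-varying long-run variance. He assumes that the extremal set is a finite union of intervals and points, and bounds the statistic by the estimation error on a near-extremal set. Bounds of this kind also underlie the inference on intersection bounds in \cite{CLR13}. \cite{BD25} replace $\hat d_{\infty,n}$ by a multiscale statistic, which needs less smoothness and detects alternatives at distance $n^{-1/2}$ from a constant. For functional time series, where the rate is parametric, \cite{B26} obtains exact tests from a soft maximum. The volume function and the Laplace integral used below also appear in his bias expansions. For one non-degenerate interior peak and a sufficiently large bandwidth, asymptotic normality of the estimated peak height goes back to \cite{M85,M89}. We know of no result that gives the law of $\hat d_{\infty,n}$ between this case and that of a plateau.

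The present paper gives this law for every $\mu$ in the smoothness class of \cite{BDH21}. The setting is described in Section~\ref{sec2}. In Section~\ref{sec3} we attach an order $\kappa\in\{1,2,3\}$ to $\mu$ and show that the limit of $nh_n^{2\kappa+1}$ decides between three regimes. In the first regime, $-\log\Pi_n(\hat d_{\infty,n})$ is asymptotically Gumbel for an explicit function $\Pi_n$, whatever the geometry of $\Ec$. For constant long-run variance and under conditions weaker than local concavity, this yields an affine standardization with explicit constants. In general no affine standardization leads to a non-degenerate limit. In Section~\ref{sec4} we construct an asymptotically exact test, and find the precise range of bandwidths in which the power of the oracle calibration can be attained uniformly. The paper is theoretical and contains no simulations. The proofs are collected in the appendix.

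Our main tool is a Poisson approximation for the exit of a Gaussian process from a corridor. Approximations for high moving boundaries are classical \citep{C81,Hu90}, and the approach through a first passage density is due to \cite{C81} and \cite{D85}. What we need, and prove, is an error bound that is uniform over boundaries of arbitrary slope and curvature. The oversmoothed pilot in Section~\ref{sec4} follows an idea of \cite{HM91}, and the lower bound uses the usual mixture of bumps from sup-norm testing \citep[see][]{LT00}.

We write $\weak$ for convergence in distribution, $\lambda$ for Lebesgue measure and $\Gum_0$ for the law with distribution function $\exp(-e^{-x})$. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$.

\section{The statistic and the regularity assumptions}\label{sec2}

We observe
\[
X_{i,n}=\mu(i/n)+\eps_{i,n},\qquad i=1,\dots,n .
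\]
Fix $0\le x_0<x_1\le1$ and a real-valued functional $g$, and put $d=\mu-g(\mu)$. Let $\hat\mu_h$ be the local linear estimator with kernel $K$ and bandwidth $h$. Its jackknife version $\tilde\mu_h=2\hat\mu_{h/\sqrt2}-\hat\mu_h$ has the equivalent kernel $K^*(x)=2\sqrt2K(\sqrt2x)-K(x)$. With an estimator $\hat g_n$ of $g(\mu)$ and $I_n=[x_0\vee h_n,\,x_1\wedge(1-h_n)]$, let
\[
\hat d_{\infty,n}=\sup_{t\in I_n}|\tilde\mu_{h_n}(t)-\hat g_n|,\qquad d_{\infty,n}=\sup_{t\in I_n}|d(t)| .
\]
We further set
\[
s_n=\frac{\|K^*\|_2}{\sqrt{nh_n}},\qquad e_n=\frac{s_n}{\sqrt{\log n}},\qquad \Lambda=\frac{\|(K^*)'\|_2}{\|K^*\|_2},\qquad M_n=\frac{\hat d_{\infty,n}-d_{\infty,n}}{s_n}.
\]

\begin{assumption}\label{asK}
$K$ is a symmetric, Lipschitz continuous probability density on $\R$ that vanishes outside $[-1,1]$, and $K'$ has a version of bounded variation.
\end{assumption}

\begin{assumption}\label{ash}
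$nh_n^7\log n\to0$ and $nh_n/\log^2n\to\infty$.
\end{assumption}

\begin{assumption}\label{aseps}
There are a function $\sigma:[0,1]\to(0,\infty)$ with Lipschitz continuous second derivative and, on a suitable probability space, standard Brownian motions $W=W_n$ such that
\[
\sup_{v\in[0,1]}\Big|\sum_{i\le nv}\eps_{i,n}-\sqrt n\int_0^v\sigma\diff W\Big|=o_\pr\Big(\sqrt{nh_n/\log n}\Big).
\]
\end{assumption}

We denote the extreme values of $\sigma$ by $\sigma_{\min}$ and $\sigma_{\max}$. Let $\Hc(L)$ be the class of twice differentiable $f:[0,1]\to\R$ such that $|f|,|f'|,|f''|\le L$ and $f''$ has Lipschitz constant at most $L$.

\begin{assumption}\label{asmu}
$d\in\Hc(L)$ for a fixed $L$, and $\hat g_n-g(\mu)=o_\pr(e_n)$.
\end{assumption}

Unless we call it fixed, $\mu$ may depend on $n$. The corresponding results are therefore uniform over $\Hc(L)$, as far as the condition on $\hat g_n$ is.

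\begin{remark}
\begin{compactenum}[(i)]
\item Assumption~\ref{asK} holds for the kernels of \cite{BDH21} if they are non-negative and $K''$ is integrable. It also admits the Epanechnikov and the quartic kernel. For fixed $\mu$, Assumption~\ref{asmu} consists of their conditions on the smoothness of $\mu$ and on $\hat g_n$. Their concavity condition is not imposed.
\item For the stationary and locally stationary errors of that paper, the supremum in Assumption~\ref{aseps} is $o_\pr(n^{1/4}\log^2n)$ by Proposition~5 of \cite{Z13}, where $\sigma^2$ is the long-run variance function. Their bandwidth conditions give $h_n\ge cn^{-1/2}\log^5n$ and $nh_n^7\log n\to0$. Hence Assumptions~\ref{ash} and~\ref{aseps} hold in their setting.
\end{compactenum}
\end{remark}

The behaviour of $d$ near its extremal points is described by
\[
D(t)=d_\infty-|d(t)|\quad(t\in[x_0,x_1]),\qquad \Ec=\{D=0\},\qquad V(y)=\lambda(\{D\le y\}).
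\]
The noise is described by the stationary Gaussian process
\begin{equation}\label{defZ}
Z(x)=\frac1{\|K^*\|_2}\int K^*(v-x)\diff B(v),\qquad x\in\R,
\end{equation}
where $B$ is a two-sided Brownian motion.

\section{Weak convergence of $\hat d_{\infty,n}$ for arbitrary sets of extremal points}\label{sec3}

For $y\ge d_{\infty,n}$ define
\begin{equation}\label{defPi}
\Pi_n(y)=\frac1{2h_n}\int_{I_n}\Big\{\varphi\Big(\frac{y-d(t)}{s_n\sigma(t)}\Big)+\varphi\Big(\frac{y+d(t)}{s_n\sigma(t)}\Big)\Big\}\,\E\Big|\Lambda N+\frac{h_nd'(t)}{s_n\sigma(t)}\Big|\diff t ,
\end{equation}
and let $\Pi_n(y)=\infty$ for $y<d_{\infty,n}$. This is essentially the expected number of excursions of the estimated curve out of $[-y,y]$. The term involving $d'$ accounts for peaks that are narrower than the bandwidth. On $[d_{\infty,n},\infty)$ the function $\Pi_n$ is continuous and decreases strictly to zero. Put
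\[
u_n=\inf\{u\ge0:\Pi_n(d_{\infty,n}+us_n)\le1\}.
\]

\begin{theorem}\label{thmP}
Let Assumptions~\ref{asK}--\ref{asmu} hold. Suppose that $u_n\to\infty$, which is the case whenever $V(s_n)/h_n\to\infty$. Then
\[
\sup_{y\in\R}\big|\pr(\hat d_{\infty,n}\le y)-e^{-\Pi_n(y)}\big|\to0\qquad\text{and}\qquad-\log\Pi_n(\hat d_{\infty,n})\weak\Gum_0 .
\]
\end{theorem}

For a fixed mean we can say exactly when this theorem applies, and what happens otherwise. A point $t\in\Ec$ has \emph{order} $1$ if $d'(t)\ne0$, which is possible only for $t\in\{x_0,x_1\}$. It has order $2$ if $d'(t)=0\ne d''(t)$, and order $3$ in all other cases. Let $\kappa$ be the largest order occurring in $\Ec$.

If $\kappa\le2$, all extremal points are isolated, so that $\Ec=\{t_1,\dots,t_m\}$. We then let $\kappa_j$ be the order of $t_j$, put $c_j=|d^{(\kappa_j)}(t_j)|/\kappa_j!$, and let $t_{j,n}$ be the point of $I_n$ closest to $t_j$. The sets $(I_n-t_j)/h_n$ converge to a set $J_j$. It equals $\R$ for an interior point, $[0,\infty)$ if $t_j=x_0>0$, and $[1,\infty)$ if $t_j=x_0=0$. At $x_1$ these half-lines are reflected.

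\begin{theorem}\label{thmT}
Let Assumptions~\ref{asK}--\ref{asmu} hold and let $\mu$ be fixed.
\begin{compactenum}[(1)]
\item If $nh_n^{2\kappa+1}\to0$, then $V(s_n)/h_n\to\infty$, and the conclusions of Theorem~\ref{thmP} hold. For $\kappa=3$ this covers every admissible bandwidth.
\item If $nh_n^{2\kappa+1}$ has a limit in $(0,\infty)$, let $\tau_j=\lim h_n^{\kappa_j}/s_n\in(0,\infty]$. Then
\[
\frac{\hat d_{\infty,n}-d_\infty}{s_n}\weak\max_{1\le j\le m}\ \sup_{x\in J_j}\big\{\sigma(t_j)Z_j(x)-\tau_jc_j|x|^{\kappa_j}\big\},
\]
where $Z_1,\dots,Z_m$ are independent copies of $Z$, and $\infty\cdot0=0$.
\item If $nh_n^{2\kappa+1}\to\infty$, let $a_{j,n}=(d_{\infty,n}-|d(t_{j,n})|)/s_n$. Then
\[
\sup_{x\in\R}\Big|\pr(M_n\le x)-\prod_{j=1}^m\Phi\Big(\frac{x+a_{j,n}}{\sigma(t_j)}\Big)\Big|\to0 .
\]
If $m=1$ or $\Ec\subset(0,1)$, all $a_{j,n}$ vanish for large $n$.
\end{compactenum}
\end{theorem}

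After passing to a subsequence, one of the three cases always applies. Every infinite extremal set, for instance a Cantor set, has $\kappa=3$.

We next ask whether $-\log\Pi_n$ can be replaced by an affine map in case (1). For the rest of this section the long-run variance is constant, and we take $\sigma\equiv1$. For another constant, replace $s_n$ by $\sigma s_n$ everywhere. Define
\begin{equation}\label{defl}
v_n=\sqrt{2\log\frac{V(s_n)}{h_n}},\qquad\lambda_n=\int_{x_0}^{x_1}e^{-v_nD(t)/s_n}\diff t,\qquad\ell_n=\sqrt{2\log\frac{\Lambda\lambda_n}{2\pi h_n}} .
\end{equation}

\begin{theorem}\label{thmG}
In the situation of Theorem~\ref{thmT}(1), let $\sigma\equiv1$ and $d_\infty>0$. Suppose that $\sup_{y>0}V(2y)/V(y)<\infty$ and that one of the following conditions holds:
\begin{compactenum}[(i)]
\item $\lambda(\Ec)>0$;
\item for some $y_0>0$, the set $\{D\le y_0\}$ is covered by finitely many intervals on which $D$ is monotone;
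\item $nh_n^5\to0$.
\end{compactenum}
Then $\ell_n(u_n-\ell_n)\to0$ and $\ell_n(M_n-\ell_n)\weak\Gum_0$.
\end{theorem}

\begin{remark}\label{remG}
\begin{compactenum}[(i)]
\item If $\lambda(\Ec)>0$, the doubling condition on $V$ is automatic and $\lambda_n\to\lambda(\Ec)$. This gives part (1) of Theorem~3.1 in \cite{BDH21}. Their part (2) is Theorem~\ref{thmP} with $d_\infty=0$.
\item In their part (3), $\Ec$ is covered by finitely many relatively open intervals on which $D$ is convex and has a zero. Condition (ii) follows. The doubling condition follows as well, because halving the distance to such a zero maps $\{D\le2y\}$ into $\{D\le y\}$. Thus Theorems~\ref{thmT} and~\ref{thmG} replace the limit $-\infty$ by a non-degenerate law.
\item If $\Ec$ consists of interior points of order $2$ and $nh_n^5\to0$, Laplace's method gives
\[
\lambda_n\sim\sqrt{2\pi s_n/v_n}\,\sum_{j=1}^m|d''(t_j)|^{-1/2},\qquad v_n^2\sim\log(s_n/h_n^2).
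\]
The refined test (4.5) of \cite{BDH21} uses, in place of $\lambda_n$, a ratio consistent estimator of $V(\rho_n)$, where $\rho_n/s_n\to\infty$. Here $V(\rho_n)/\lambda_n\to\infty$. Its rejection probability at $d_\infty=\Delta$ therefore tends to zero.
\end{compactenum}
\end{remark}

Some condition is needed in Theorem~\ref{thmG}. Let $h_n=n^{-\gamma}$ with $1/7<\gamma<1$, and put $\theta_\gamma=\sqrt{6\gamma/(7\gamma-1)}>1$. For a probability measure $\nu$ on $[1,\theta_\gamma]$, let $G_\nu$ be the law with distribution function
\[
x\mapsto\exp\Big(-\int e^{-\theta x}\,\nu(\mathrm d\theta)\Big).
\]
By uniqueness of Laplace transforms, $G_\nu$ is of Gumbel type only if $\nu$ is a point mass.

\begin{theorem}\label{thmU}
In the situation of Theorem~\ref{thmT}(1), let $\sigma\equiv1$ and $h_n=n^{-\gamma}$.
\begin{compactenum}[(1)]
\item The sequence $u_n(M_n-u_n)$ is tight, and each of its subsequential limits equals $G_\nu$ for a probability measure $\nu$ on $[1,\theta_\gamma]$.
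\item If $\mu$ is infinitely differentiable, then $u_n(M_n-u_n)\weak\Gum_0$.
\item Let $g=0$. There is a fixed $\mu\in C^3[0,1]$ with exactly one extremal point, of order $3$, such that $G_\nu$ is a subsequential limit for every probability measure $\nu$ on $[1,\theta_\gamma]$.
\end{compactenum}
\end{theorem}

Part (3) is an analogue of the universal laws of \cite{Do40}. By the convergence of types theorem, no affine standardization of $\hat d_{\infty,n}$ has a non-degenerate limit for this $\mu$, although Theorem~\ref{thmP} applies.

\section{An exact test based on a pilot estimator}\label{sec4}

Fix $\alpha\in(0,1)$. In all three regimes, $\hat d_{\infty,n}$ is approximated by
\begin{equation}\label{defY}
Y_n=\sup_{t\in I_n}|d(t)+s_n\sigma(t)Z(t/h_n)| ;
\end{equation}
see Proposition~\ref{propY}. Let $q_n(\mu)$ be the $(1-\alpha)$-quantile of $Y_n-d_{\infty,n}$. The \emph{oracle test} rejects if $\hat d_{\infty,n}>\Delta+q_n(\mu)$. Up to $o(1)$, its rejection probability is
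\[
\beta_n(\mu)=\pr\big(Y_n>\Delta+q_n(\mu)\big).
\]

To estimate $q_n(\mu)$, divide $[0,1]$ into $p_n=\lceil(n/\log n)^{1/7}\rceil$ cells of equal length. Let $\check\mu_n$ be the least squares fit of a quadratic polynomial on each cell, and put $\check d_n=\check\mu_n-\hat g_n$. Let $\hat\sigma$ be an estimator with
\begin{equation}\label{lrv}
\sup_{t\in I_n}|\hat\sigma(t)-\sigma(t)|=o_\pr(1/\log n).
\end{equation}
The usual difference based estimators have polynomial rates; see \cite{WZ07} and Theorem~6.4 of \cite{BDH21}. Take a copy $Z^*$ of $Z$ that is independent of the data, and let $\hat q_n$ be the conditional $(1-\alpha)$-quantile, given the data, of
\begin{equation}\label{boot}
\sup_{t\in I_n}|\check d_n(t)+s_n\hat\sigma(t)Z^*(t/h_n)|-\sup_{t\in I_n}|\check d_n(t)| .
\end{equation}
We reject $H_0$ in \eqref{hyp} if
\begin{equation}\label{test}
\hat d_{\infty,n}>\Delta+\hat q_n .
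\end{equation}
This rule requires neither an estimate of $\Ec$ nor knowledge of the regime.

\begin{theorem}\label{thmB}
Let Assumptions~\ref{asK}--\ref{asmu} and \eqref{lrv} hold, and suppose that
\begin{equation}\label{thr}
nh_n^7\log^{13}n\to0 .
\end{equation}
Then $\hat q_n-q_n(\mu)=o_\pr(e_n)$ and $\pr(\hat d_{\infty,n}-\hat q_n\le d_{\infty,n})\to1-\alpha$. The test \eqref{test} rejects with probability $\beta_n(\mu)+o(1)$.
\end{theorem}

\begin{corollary}\label{corB}
Under the assumptions of Theorem~\ref{thmB}, the rejection probability of \eqref{test} is at most $\alpha+o(1)$ under $H_0$, and it tends to $\alpha$ if $d_{\infty,n}=\Delta$. If $d_{\infty,n}>\Delta$, it is at least
\[
\Phi\Big(\frac{d_{\infty,n}-\Delta}{s_n\sigma_{\max}}-\Phi^{-1}(1-\alpha)\Big)+o(1).
\]
\end{corollary}

We have $d_{\infty,n}=d_\infty$ as soon as $\Ec$ meets $I_n$. For $0<x_0<x_1<1$ the test is therefore asymptotically exact on the whole boundary of the null hypothesis. The power bound is that of a one-sided Gauss test at a known location, and contains no logarithmic factor.

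Condition \eqref{thr} is stronger than Assumption~\ref{ash} by a power of $\log n$. It says that the pilot error is small compared with the fluctuations of $\hat d_{\infty,n}$ under a constant mean. Our last result shows that no other construction can weaken it.

\begin{theorem}\label{thmL}
Let Assumptions~\ref{asK} and~\ref{ash} hold, let the errors be independent and standard normal, and let $g=\hat g_n=0$ and $0<\Delta<L$. Suppose that \eqref{thr} fails. Then every sequence of possibly randomized tests $\phi_n$ with $\limsup_n\E_{\mu\equiv\Delta}\phi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\mu\in\Hc(L):\,d_\infty>\Delta}\{\beta_n(\mu)-\E_\mu\phi_n\}>0 .
\]
\end{theorem}

Both theorems concern the calibration of $\hat d_{\infty,n}$. We do not claim that \eqref{test} dominates tests based on other statistics.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We write $h=h_n$ and $s=s_n$, and $c,C$ denote positive constants that do not depend on $n$. Assumption~\ref{ash} implies $h^3=o(e_n)$, $s\log n\to0$ and $1/h+1/s\le Cn$.

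Let $k=K^*/\|K^*\|_2$. The covariance function $r(y)=\int k(v)k(v+y)\diff v$ of $Z$ vanishes for $|y|\ge2$, and $|r(y)|<1$ for $y\ne0$. Since $k'$ is bounded and of bounded variation, $r''(y)=-\int k'(v)k'(v+y)\diff v$ is Lipschitz continuous. Moreover, $r'(0)=0$ and $r''(0)=-\Lambda^2$. Hence there are $c_0,C_0>0$ with
\begin{equation}\label{cov}
\min r>-1,\qquad1-r(y)\ge c_0y^2,\qquad|r'(y)/\Lambda^2+y|\le C_0y^2\qquad(0\le y\le2).
\end{equation}
By Kolmogorov's criterion, $Z$ has $C^1$ paths, and the H\"older norm of order $1/4$ of $Z'$ on a bounded interval has moments of all orders. The variables $Z(x)$ and $Z'(x)$ are independent, with variances $1$ and $\Lambda^2$. The Borell--TIS inequality and a union bound give
\begin{equation}\label{supZ}
\pr\Big(\sup_{|x|\le n}\{|Z(x)|+|Z'(x)|\}>C\sqrt{\log n}\Big)\le n^{-2},\qquad n\ge2 .
\end{equation}
In particular, $Z(x)=o(|x|)$ almost surely as $|x|\to\infty$.

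\begin{proposition}\label{propY}
Under Assumptions~\ref{asK}--\ref{asmu}, the process $Z$ in \eqref{defY} can be chosen such that $\hat d_{\infty,n}=Y_n+o_\pr(e_n)$. Moreover, $\sup_y\pr(|Y_n-y|\le\delta_n)\to0$ whenever $\delta_n=o(e_n)$. Consequently,
\[
\sup_{y\in\R}|\pr(\hat d_{\infty,n}\le y)-\pr(Y_n<y)|\to0 .
\]
\end{proposition}

\begin{proof}
All bounds are uniform in $t\in I_n$. With $z_i=(i/n-t)/h$ we have
\[
\frac1{nh}\sum_iz_i^jK(z_i)=\int x^jK(x)\diff x+O\Big(\frac1{nh}\Big),\qquad j=0,1,2 .
\]
The explicit form of the local linear weights then gives $\tilde\mu_h(t)=(nh)^{-1}\sum_iK_{n,t}(z_i)X_{i,n}$, where $K_{n,t}$ vanishes outside $[-1,1]$ and $K_{n,t}-K^*$ has Lipschitz constant $O(1/(nh))$. The weights reproduce linear functions, and $\int x^2K^*(x)\diff x=0$. The deterministic part of $\tilde\mu_h(t)-\mu(t)$ is thus $O(h^3+h/n)=o(e_n)$.

By integration by parts and Assumption~\ref{aseps}, the stochastic part equals
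\[
\frac1{\sqrt n\,h}\int K_{n,t}\Big(\frac{v-t}h\Big)\sigma(v)\diff W(v)+o_\pr(e_n).
\]
The function $x\mapsto K_{n,t}(x)\sigma(t+hx)-K^*(x)\sigma(t)$ vanishes at $\pm1$ and has Lipschitz constant $O(h+1/(nh))$. The increments of $W$ over distances up to $2h$ are uniformly $O_\pr(\sqrt{h\log n})$. After another integration by parts we may therefore replace the integrand by $K^*((v-t)/h)\sigma(t)$, at the cost of
\[
e_n\,O_\pr\big(\{h+1/(nh)\}\log n\big)=o_\pr(e_n).
\]
What remains is $s\sigma(t)Z(t/h)$, with $B(x)=h^{-1/2}W(hx)$ in \eqref{defZ}. Together with the condition on $\hat g_n$, this proves the first claim.

By \eqref{supZ}, restricting the supremum in \eqref{defY} to a grid of mesh $n^{-2}$ changes it by $o_\pr(e_n)$. Nazarov's inequality \citep[Theorem~1]{CCK17} states that the maximum of $p$ jointly Gaussian variables, with arbitrary means and variances at least $\underline\sigma^2$, falls into a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log p}+2)/\underline\sigma$. With $p=O(n^2)$ and $\underline\sigma=s\sigma_{\min}$ we obtain the second claim. The third follows from the first two.
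\end{proof}

The next result is the core of the argument. It restricts neither the first nor the second derivative of the boundaries.

\begin{proposition}\label{propX}
There is a constant $C$, depending only on $K$, with the following property. Let $A,T\ge C$, and let $b_\pm:[0,T]\to[A,\infty)$ have second derivatives with Lipschitz constant at most $1$. Put
\[
R=\frac12\sum_\pm\int_0^T\varphi(b_\pm(z))\,\E|\Lambda N+b_\pm'(z)|\diff z .
\]
Then
\[
\big|\pr(-b_-<Z<b_+\text{ on }[0,T])-e^{-R}\big|\le CA^{-1/3}(1+R).
\]
\end{proposition}

\begin{proof}
Since $\E|\Lambda N+a|\ge\max(\Lambda\sqrt{2/\pi},|a|)$,
\begin{equation}\label{QR}
\sum_\pm\int_0^T\varphi(b_\pm)(1+|b_\pm'|)\diff z\le CR .
\end{equation}

\emph{Step 1: an equation for the first exit time.}
Say that the boundary $\pm$ is \emph{reached} at $z$ if $\pm Z(z)\ge b_\pm(z)$. Let $\tau$ be the first point of $[0,T]$ at which a boundary is reached, with $\tau=\infty$ if there is none. Put $F(z)=\pr(\tau>z)$, so that $F=1$ on $(-\infty,0)$. We have to approximate $F(T)$. Let
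\[
\Nc_\pm=\{z\in(0,T):\pm Z(z)=b_\pm(z),\ \pm Z'(z)>b_\pm'(z)\},\qquad\Nc=\Nc_+\cup\Nc_- .
\]
By Bulinskaya's lemma there are almost surely no tangencies, so $\tau\in\Nc$ almost surely on $\{0<\tau\le T\}$. The weighted Rice formula \citep[Theorem~6.4]{AW09} states that
\begin{equation}\label{rice}
\E\sum_{z\in\Nc_+}H(z,Z)=\int_0^T\varphi(b_+(z))\,\E\big[(Z'(z)-b_+'(z))^+H(z,Z)\,\big|\,Z(z)=b_+(z)\big]\diff z ,
\end{equation}
and likewise for $\Nc_-$ with $-Z$ and $b_-$. The cited theorem treats all crossings and bounded continuous weights. Its two sides are integrals against finite Borel measures on $[0,T]\times C^1[0,T]$, so it extends to non-negative Borel weights, which gives \eqref{rice}.

We use the weight $\id\{z\le x\}\id\{\tau\ge z\}$ and write
\[
\id\{\tau\ge z\}=\id\{\tau>z-2\}-\id\{z-2<\tau<z\}.
\]
The event $\{\tau>z-2\}$ is independent of $(Z(z),Z'(z))$. Therefore
\begin{equation}\label{ode}
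F(0)-F(x)=\int_0^x\{\omega(z)F(z-2)-\zeta(z)\}\diff z,\qquad0\le x\le T,
\end{equation}
where $\omega=\sum_\pm\varphi(b_\pm)\E(\Lambda N-b_\pm')^+$, $\zeta\ge0$ and
\[
\int_0^T\zeta\diff z=\E\,\#\{z\in\Nc:z-2<\tau<z\}.
\]
Call $z\in\Nc_\pm$ a \emph{repeat} if the same boundary is reached in $[z-2,z)\cap[0,T]$. A point counted in the last display that is not a repeat is the first visit to the boundary opposite to the one reached at $\tau$. Hence
\begin{equation}\label{zeta}
\int_0^T\zeta\diff z\le\E\,\#\{\text{repeats}\}+\pr(\text{both boundaries are reached within distance }2).
\end{equation}

\emph{Step 2: positivity limits the concavity of the boundary.}
Put $\vartheta=\min(c_0,1)/4$ and $S=2/\vartheta$. Fix $z$, and let $b,b',b''$ denote the values of $b_+$ and its derivatives at $z$. If $T\ge2S$, one of the points $z\pm S$ lies in $[0,T]$. As $b_+$ is positive there,
\[
0\le b+S|b'|+S^2b''/2+S^3/6,\qquad\text{whence}\qquad-b''\le\vartheta(b+|b'|)+S/3 .
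\]
If $A$ is so large that $S/6+1/3\le\vartheta A/2$, a second Taylor expansion gives
\begin{equation}\label{semi}
b_+(z-y)\ge b-yb'-\vartheta y^2(b+|b'|),\qquad0\le y\le2\wedge z .
\end{equation}

\emph{Step 3: repeats are rare.}
By Gaussian regression,
\[
Z(z-y)=Z(z)r(y)+Z'(z)r'(y)/\Lambda^2+U(y),
\]
where $U$ is independent of $(Z(z),Z'(z))$ and has a law that does not depend on $z$. As $U(0)=U'(0)=0$, the variable $\Xi=\sup_{0<y\le2}|U(y)|y^{-5/4}$ has moments of all orders.

Condition on $Z(z)=b$ and $Z'(z)=v$, where $w=v-b'>0$. Then $|b'|\le|v|+w$. By \eqref{cov} and \eqref{semi}, for $0<y\le2\wedge z$,
\[
Z(z-y)-b_+(z-y)\le-c_0by^2-wy+C_0|v|y^2+\vartheta y^2(b+|v|+w)+\Xi y^{5/4}.
\]
Let $c_1=c_0/(4C_0+4)$. If $|v|\le c_1b$, the right-hand side is at most
\[
-\tfrac12c_0by^2-\tfrac12wy+\Xi y^{5/4}\le\big(\Xi-c\,b^{1/4}w^{3/4}\big)y^{5/4},
\]
by the weighted inequality between arithmetic and geometric means. Thus $z$ can be a repeat only if $|v|>c_1A$ or $w\le C\Xi^{4/3}A^{-1/3}$. By \eqref{rice}, the expected number of repeats in $\Nc_+$ is at most
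\[
\int_0^T\varphi(b_+)\Big\{\E\big[(\Lambda|N|+|b_+'|)\id\{\Lambda|N|>c_1A\}\big]+CA^{-1/3}\E\,\Xi^{4/3}\Big\}\diff z\le CA^{-1/3}R,
\]
where we used \eqref{QR}. The same bound holds for $\Nc_-$.

\emph{Step 4: nearby visits to both boundaries are rare.}
Put $L_i=[i-3,i]\cap[0,T]$ for $i=1,\dots,\lceil T\rceil$, and $m_i=\min_{L_i}(b_+\wedge b_-)$. Any two points of $[0,T]$ at distance at most $2$ lie in a common $L_i$. If both boundaries are reached in $L_i$, then $\sup_{x,x'\in L_i}\{Z(x)-Z(x')\}\ge2m_i$. These differences have variance at most $2-2\min r<4$. By the Borell--TIS inequality, this event has probability at most $Ce^{-cm_i^2}\bar\Phi(m_i)\le C\bar\Phi(m_i)/A$.

The maximum of a function is at most its average plus its total variation. Since $\lambda(L_i)\ge1$ and $\bar\Phi\le\varphi$ on $[1,\infty)$, it follows that
\[
\bar\Phi(m_i)\le\sum_\pm\int_{L_i}\varphi(b_\pm)(1+|b_\pm'|)\diff z .
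\]
Summing over $i$ and using \eqref{QR}, we bound the probability in \eqref{zeta} by $CR/A$. Altogether, $\int_0^T\zeta\diff z\le CA^{-1/3}R$.

\emph{Step 5: conclusion.}
By \eqref{ode}, for almost every $z$,
\[
F'(z)+\omega(z)F(z)=\zeta(z)-\omega(z)\{F(z-2)-F(z)\},
\]
and $0\le F(z-2)-F(z)\le\pr(\sup_{[0,2]}|Z|\ge A)\le C/A$. Multiply by $\exp(-\int_z^T\omega)$ and integrate. As $\int_0^T\omega(z)\exp(-\int_z^T\omega)\diff z\le1$, we get
\[
\Big|F(T)-F(0)\exp\Big(-\int_0^T\omega\diff z\Big)\Big|\le CA^{-1/3}R+C/A .
\]
Finally, $1-F(0)\le2\bar\Phi(A)$, and the identity $a^+=(|a|+a)/2$ gives
\[
\Big|\int_0^T\omega\diff z-R\Big|=\frac12\Big|\sum_\pm\int_0^T\varphi(b_\pm)b_\pm'\diff z\Big|\le\bar\Phi(A).\qedhere
\]
\end{proof}

We also need to know that a smooth function cannot oscillate much inside a thin strip.

\begin{proposition}\label{propW}
For $d\in\Hc(L)$, $a\in\R$ and $y>0$ we have $\int_{\{|d-a|\le y\}}|d'|\diff t\le Cy^{2/3}$, where $C$ depends only on $L$.
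\end{proposition}

\begin{proof}
We may assume $y\le1$. Split $[0,1]$ into at most $2y^{-1/3}$ intervals $J$ of length at most $y^{1/3}$. On each $J$ there is a polynomial $P$ of degree at most two with $|d-P|\le Ly$ and $|d'-P'|\le Ly^{2/3}$. The contribution of $J$ is at most $\int_{J\cap\{|P-a|\le(L+1)y\}}|P'|\diff t+Ly$. This is at most $Cy$, because $P$ has at most two monotone pieces.
\end{proof}

\subsection{Proofs for Section~\ref{sec3}}

\begin{proof}[Proof of Theorem~\ref{thmP}]
Restricting the integral in \eqref{defPi} to $\{D\le s\}$ gives, for $u\ge0$,
\begin{equation}\label{low}
\Pi_n(d_{\infty,n}+us)\ge\frac{\Lambda\{V(s)-2h\}}{2\pi h}\exp\Big(-\frac{(u+1)^2}{2\sigma_{\min}^2}\Big).
\end{equation}
Thus $V(s)/h\to\infty$ implies $u_n\to\infty$.

Now let $u_n\to\infty$. Comparing the integrands at $u_n/2$ and $u_n$, we find
\[
\Pi_n(d_{\infty,n}+u_ns/2)\ge\exp\{3u_n^2/(8\sigma_{\max}^2)\}\to\infty .
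\]
On the other hand, $\Pi_n(d_{\infty,n}+1)\le Cn\varphi(1/(s\sigma_{\max}))\to0$. Fix $x\in\R$. For large $n$, the equation $\Pi_n(y_n)=e^{-x}$ thus has a unique solution, and $u_ns/2\le y_n-d_{\infty,n}\le1$.

We apply Proposition~\ref{propX} on the interval $I_n/h$, as stationarity permits, to
\[
b_\pm(z)=\frac{y_n\mp d(hz)}{s\sigma(hz)}\ge A_n:=\frac{u_n}{2\sigma_{\max}} .
\]
The Lipschitz constant of $b_\pm''$ is $O(h^3/s)=o(1)$, and the event in the proposition is $\{Y_n<y_n\}$. We have $b_\pm'=\mp hd'/(s\sigma)-hb_\pm\sigma'/\sigma$, with $d',\sigma,\sigma'$ evaluated at $hz$. By the symmetry of $N$,
\[
|R-\Pi_n(y_n)|\le Ch\sum_\pm\int_{I_n/h}b_\pm\varphi(b_\pm)\diff z\le CA_n\varphi(A_n)\to0 .
\]
With Proposition~\ref{propY} we conclude that
\[
\pr\big(-\log\Pi_n(\hat d_{\infty,n})\le x\big)=\pr(\hat d_{\infty,n}\le y_n)\to\exp(-e^{-x}).
\]
By P\'olya's theorem the convergence is uniform in $x$. Since $\Pi_n$ is monotone and $\Pi_n(d_{\infty,n})\to\infty$, both assertions follow.
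\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmT}]
If $t_0\in\Ec$ has order $\kappa$, then $D(t)\le C|t-t_0|^\kappa$. Hence
\[
V(s)/h\ge cs^{1/\kappa}/h\ge c(nh^{2\kappa+1})^{-1/(2\kappa)},
\]
which proves (1).

In cases (2) and (3) we have $\kappa\le2$ and $d_\infty>0$. Choose relatively open intervals $U_j\ni t_j$ of $[x_0,x_1]$ with positive mutual distances and $|d|\ge d_\infty/2$ on $U_j$. If they are short enough, then $|D'|\ge c$ on $U_j$ for $\kappa_j=1$, and $D''\ge2c$ on $U_j$ for $\kappa_j=2$. In both cases,
\begin{equation}\label{growth}
D(t)-D(t')\ge c|t-t'|^{\kappa_j}\quad\text{if $t\in U_j$ and $t'$ lies between $t_j$ and $t$}.
\end{equation}
Outside the $U_j$, the function $D$ is bounded away from zero. By \eqref{supZ}, with probability tending to one,
\[
Y_n=\max_j\sup_{t\in U_j\cap I_n}\big\{|d(t)|+s\sigma(t)\operatorname{sign}(d(t_j))Z(t/h)\big\}.
\]
For large $n$ the $m$ suprema are independent. By stationarity and symmetry of $Z$, the right-hand side has the law of $\max_j\{|d(t_{j,n})|+s\,\xi_{j,n}\}$, where
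\[
\xi_{j,n}=\sup_{x:\,t_{j,n}+hx\in U_j\cap I_n}\Big\{\sigma(t_{j,n}+hx)Z_j(x)-\frac{D(t_{j,n}+hx)-D(t_{j,n})}s\Big\}.
\]
The subtracted term vanishes at $x=0$ and is at least $c(h^{\kappa_j}/s)|x|^{\kappa_j}$ by \eqref{growth}. Recall that $Z_j$ is continuous and $Z_j(x)=o(|x|)$.

If $h^{\kappa_j}/s\to\infty$, it follows that $\xi_{j,n}\to\sigma(t_j)Z_j(0)$ almost surely. In case (3) this holds for all $j$. The variables $\max_j\{\sigma(t_j)Z_j(0)-a_{j,n}\}$ have uniformly bounded densities, so the approximation in (3) follows from Proposition~\ref{propY}. The last claim of (3) holds because $d_{\infty,n}=\max_j|d(t_{j,n})|$ for large $n$, by \eqref{growth}.

If $h^{\kappa_j}/s\to\tau_j<\infty$, the supremum can almost surely be confined to a bounded set that does not depend on $n$. On bounded sets, $D(t_j+hx)/s\to\tau_jc_j|x|^{\kappa_j}$ uniformly. After the shift by $(t_{j,n}-t_j)/h\in\{0,\pm1\}$, we see that $\xi_{j,n}-D(t_{j,n})/s$ converges in law to the $j$th supremum in (2). This is also true if $\tau_j=\infty$: the limit is then $\sigma(t_j)Z_j(0)$ for $t_j\notin\{0,1\}$, and $-\infty$ otherwise. Independence and Proposition~\ref{propY} give (2).
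\end{proof}

For the next two proofs, note that $\E|\Lambda N+a|=\Lambda\sqrt{2/\pi}+O(|a|)$ and that the term $\varphi((y+|d|)/s)$ contributes at most $Cn\varphi(y/s)$ to \eqref{defPi}. For $\sigma\equiv1$ and fixed $d_\infty>0$ we obtain, uniformly in $u\ge0$,
\begin{equation}\label{split}
\Pi_n(d_\infty+us)=\frac\Lambda{2\pi h}\int_{I_n}e^{-(u+D/s)^2/2}\diff t+O\Big(\frac1s\int_{I_n}e^{-(u+D/s)^2/2}|d'|\diff t\Big)+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thmG}]
Put $z_n=s/v_n$ and
\[
\Lc(z)=\int_{x_0}^{x_1}e^{-D/z}\diff t=\int_0^\infty V(zy)e^{-y}\diff y,
\]
so that $\lambda_n=\Lc(z_n)$. The doubling condition yields some $p$ with $V(ay)\le Ca^pV(y)$ for $a\ge1$. Therefore $cV(z)\le\Lc(z)\le\Lc(4z)\le CV(z)$, and $cv_n^{-p}V(s)\le\lambda_n\le CV(s)$. Since $V(s)/h=e^{v_n^2/2}\to\infty$, we obtain $\lambda_n/h\to\infty$ and $\ell_n/v_n\to1$. For every $\eta>0$ we also have $V(\eta z_n)>2h$ eventually, so that $\{D\le\eta z_n\}$ meets $I_n$. Thus $d_\infty-d_{\infty,n}=o(s/\ell_n)$. By Theorem~\ref{thmP} and the monotonicity of $\Pi_n$, it now suffices to show that
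\[
\Pi_n(d_\infty+us)\to e^{-x}\qquad\text{for }u=\ell_n+x/\ell_n,\ x\in\R .
\]

We have $e^{-u^2/2}\sim2\pi he^{-x}/(\Lambda\lambda_n)$ and
\[
\frac{(u+D/s)^2-u^2}2=\frac u{v_n}\,\frac D{z_n}+\frac1{2v_n^2}\Big(\frac D{z_n}\Big)^2 .
\]
For fixed $a>0$, this equals $D/z_n+o(1)$ uniformly on $\{D\le az_n\}$. For large $n$ it is everywhere at least $3D/(4z_n)$, and
\[
\int_{\{D>az_n\}}e^{-3D/(4z_n)}\diff t\le e^{-a/4}\Lc(2z_n)\le Ce^{-a/4}\lambda_n .
\]
Since $\lambda([x_0,x_1]\setminus I_n)\le2h=o(\lambda_n)$, letting $a\to\infty$ shows that the first term in \eqref{split} tends to $e^{-x}$.

The second term is at most $ChS_n/(s\lambda_n)$, where $S_n=\int_{x_0}^{x_1}e^{-D/(2z_n)}|d'|\diff t$. Under (i), Proposition~\ref{propW} gives $S_n\le Cz_n^{2/3}$, so the term is $O(h/s^{1/3})=o(1)$. Under (ii), a change of variables on each monotone piece gives $S_n\le Cz_n$, so the term is $O(h/\lambda_n)=o(1)$.

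Under (iii), let $t$ lie between two zeros of $d'$ in $[x_0,x_1]$. Then $t\pm d'(t)/L\in[x_0,x_1]$, and Taylor's formula at these two points gives $d'(t)^2\le2LD(t)$. Outside the convex hull of the zeros, $D$ has at most four monotone pieces. Hence $S_n\le Cz_n+C\sqrt{z_n}\,\Lc(4z_n)$, and the term is $O(h/\lambda_n+h/\sqrt s)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmU}]
(1) For $\kappa\le2$, Theorem~\ref{thmG}(ii) applies and gives the limit $\Gum_0=G_{\delta_1}$. Let $\kappa=3$. Then $V(s)/h\ge cs^{1/3}/h\ge cn^{\gamma/\theta_\gamma^2}$, and \eqref{low} yields
\begin{equation}\label{ulow}
u_n^2/2\ge\{\gamma/\theta_\gamma^2+o(1)\}\log n .
\end{equation}
Let $y_n=d_{\infty,n}+u_ns$, $b_\pm=(y_n\mp d)/s$, and $m_n(\mathrm dt)=(2h)^{-1}\E|\Lambda N+hd'(t)/s|\diff t$ on $I_n$. Since $\Pi_n(y_n)=1$, the formula
\[
\nu_n(\cdot)=\sum_\pm\int\id\{b_\pm/u_n\in\cdot\,\}\,\varphi(b_\pm)\diff m_n
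\]
defines a probability measure on $[1,\infty)$. For fixed $x$ and large $n$,
\[
\Pi_n(y_n+xs/u_n)=e^{-x^2/(2u_n^2)}\int e^{-\theta x}\,\nu_n(\mathrm d\theta).
\]
By Theorem~\ref{thmP} and Prokhorov's theorem, it suffices to show that
\begin{equation}\label{tail}
\int_{(\theta',\infty)}e^{|x|\theta}\,\nu_n(\mathrm d\theta)\to0\qquad\text{for all }\theta'>\theta_\gamma,\ x\in\R .
\end{equation}
For large $n$, the function $b\mapsto e^{|x|b/u_n}\varphi(b)$ decreases on $[1,\infty)$. As $m_n(I_n)\le Cn$, the sets $\{b_\pm>\log n\}$ contribute at most $Cn^{1+|x|}\varphi(\log n)\to0$. By Proposition~\ref{propW},
\[
m_n(\{b_\pm\le\log n\})\le C/h+Cs^{-1}(s\log n)^{2/3}\le Cn^\gamma\log n .
\]
The remaining contribution is thus at most $Cn^\gamma(\log n)\exp(-\theta'^2u_n^2/2)$, which tends to zero by \eqref{ulow}.

(2) Suppose that all derivatives of $d$ vanish at some extremal point. Then $V(s)\ge s^{1/j}$ eventually, for every $j\ge1$. Hence \eqref{ulow} and \eqref{tail} hold with $1$ in place of $\theta_\gamma$, and $\nu=\delta_1$. Otherwise $d_\infty>0$, and $D$ has finitely many zeros, each of finite order. Then $D$ is monotone on both sides near each zero and $V(y)\sim Cy^{1/j}$ for some $j$ as $y\downarrow0$, so Theorem~\ref{thmG}(ii) applies.

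(3) Let $t_0=(x_0+x_1)/2$. Let $(\nu^{(k)})_{k\ge1}$ be finitely supported probability measures on $(1,\theta_\gamma)$ such that every probability measure on $[1,\theta_\gamma]$ is the weak limit of a subsequence. We construct
\[
\mu(t)=1-D(t),\qquad D(t)=\sum_{k\ge1}D_k(|t-t_0|),
\]
from smooth non-decreasing staircases $D_k$, each adapted to one sample size $n_k$.

Write $\nu^{(k)}=\sum_{j=1}^m\pi_j\delta_{\theta_j}$ with $\theta_1<\dots<\theta_m$, and choose $a$ with $\gamma/\theta_\gamma^2<a<\gamma/\theta_m^2$. For a large $n$, put
\[
u=\sqrt{2a\log n},\qquad w=s^{1/3}\log n,\qquad l_j=\pi_j\,\frac{\pi h}\Lambda\,e^{\theta_j^2u^2/2}.
\]
Let $D_k$ vanish on $[0,w]$. For $j=1,\dots,m$ in turn, let it rise to the height $su(\theta_j-1)$ over an interval of length $w$, and stay there over an interval of length $l_j$. Finally let it rise to $su(\theta_\gamma-1)$ over an interval of length $w$, and remain constant afterwards. All rises are rescaled copies of one smooth monotone step.

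As $n\to\infty$, the length of the staircase tends to zero, because $a\theta_m^2<\gamma$. So does its $C^3$ norm, which is $O(su/w^3)$. We may therefore choose $n=n_k>n_{k-1}$ so large that:
\begin{compactenum}[(a)]
\item $\|D_k\|_{C^3}\le2^{-k-1}$ and, for $k\ge2$, $\sup D_k\le2^{-k}s_{n_{k-1}}/n_{k-1}$;
\item the staircase, placed on both sides of $t_0$, lies in $I_n$ and in the set where all earlier $D_i$ vanish.
\end{compactenum}
Then $\mu\in C^3[0,1]$, and $t_0$ is its only extremal point and has order $3$.

Consider \eqref{split} at $n=n_k$, with $u+x/u$ in place of $u$ and $|x|\le k$. On the $k$th staircase we have $0\le D-D_k\le s/n$. The two plateaus with index $j$ therefore contribute
\[
\frac{2\Lambda l_j}{2\pi h}\exp\Big\{-\frac12\Big(\theta_ju+\frac xu+O(1/n)\Big)^2\Big\}=\pi_je^{-\theta_jx}+o(1).
\]
The rises and the central part contribute $O(wh^{-1}n^{-a})=O(n^{\gamma/\theta_\gamma^2-a}\log n)=o(1)$. The region beyond the staircase contributes $O(n^{\gamma-a\theta_\gamma^2})=o(1)$. The second term of \eqref{split} is $O(\bar\Phi(u+x/u))=o(1)$, since $D$ is monotone on each side of $t_0$.

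These bounds are uniform over all choices of the other staircases that respect (a) and (b). When choosing $n_k$, we can thus also require that
\[
\sup_{|x|\le k}\Big|\Pi_{n_k}\big(1+s(u+x/u)\big)-\int e^{-\theta x}\,\nu^{(k)}(\mathrm d\theta)\Big|\le1/k .
\]
Along a subsequence with $\nu^{(k)}\to\nu$, the integral converges to $\int e^{-\theta x}\nu(\mathrm d\theta)$, which is strictly decreasing in $x$ and equals one at $x=0$. Hence $u(u_{n_k}-u)\to0$, and Theorem~\ref{thmP} gives the limit $G_\nu$.
\end{proof}

\subsection{Proofs for Section~\ref{sec4}}

Let $F_n$ and $Q_n$ be the distribution function and the quantile function of $Y_n$. This variable is the supremum of a Gaussian family with variances at most $s^2\sigma_{\max}^2$. The Gaussian isoperimetric inequality \citep{Bo75} therefore gives
\begin{equation}\label{iso}
\Phi^{-1}(F_n(y+z))\ge\Phi^{-1}(F_n(y))+z/(s\sigma_{\max}),\qquad y\in\R,\ z\ge0 .
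\end{equation}
We write $p=p_n$ and note that
\begin{equation}\label{ratio}
p^{-3}/e_n\asymp(nh^7\log^{13}n)^{1/14}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Rescale a cell to $[0,1]$. The normalized Gram matrix of $1,x,x^2$ at its design points converges to a positive definite matrix, uniformly over the cells. Thus $\check\mu_n(t)$ is a weighted sum over the cell containing $t$, whose weights are $p/n$ times the values of a quadratic polynomial with bounded coefficients. The fit reproduces quadratics, so its deterministic error is $O(p^{-3})$. By summation by parts, its stochastic error is at most $Cp/n$ times the largest absolute partial sum of errors within a cell. By Assumption~\ref{aseps} and the Brownian modulus of continuity, this is
\[
O_\pr\big(\sqrt{p\log n/n}\big)+o_\pr(ph\,e_n)=O_\pr(p^{-3})+o_\pr(e_n).
\]
Now \eqref{thr}, \eqref{ratio} and \eqref{lrv} show that
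\[
\eta_n:=2\sup_{I_n}|\check d_n-d|+Cs\sqrt{\log n}\,\sup_{I_n}|\hat\sigma-\sigma|=o_\pr(e_n).
\]
Let $Y_n^*$ be defined by \eqref{defY} with $Z^*$ in place of $Z$. By \eqref{supZ}, the variable \eqref{boot} differs from $Y_n^*-d_{\infty,n}$ by at most $\eta_n$, outside an event of conditional probability at most $n^{-2}$. Therefore
\[
Q_n(1-\alpha-n^{-2})-\eta_n\le\hat q_n+d_{\infty,n}\le Q_n(1-\alpha+n^{-2})+\eta_n .
\]
By \eqref{iso}, the two quantiles differ by $O(s/n^2)$. Hence $\hat q_n-q_n(\mu)=o_\pr(e_n)$. Proposition~\ref{propY} now gives, for every deterministic sequence $\Delta_n$,
\[
\pr(\hat d_{\infty,n}>\Delta_n+\hat q_n)=1-F_n(\Delta_n+q_n(\mu))+o(1).
\]
Take $\Delta_n=\Delta$ and $\Delta_n=d_{\infty,n}$. In the second case, $F_n(Q_n(1-\alpha))\to1-\alpha$, because the largest atom of $Y_n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corB}]
With $\delta=d_{\infty,n}-\Delta$ we have $\beta_n(\mu)=1-F_n(Q_n(1-\alpha)-\delta)$. Under $H_0$ we have $\delta\le0$, and the statements on the level follow. For $\delta>0$, apply \eqref{iso} with $y=Q_n(1-\alpha)-\delta$, note that $F_n(y+z)<1-\alpha$ for $z<\delta$, and let $z\uparrow\delta$.
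\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmL}]
Pass to a subsequence on which $nh^7\log^{13}n\ge c$. Let $\psi\ge0$ be smooth with support in $(0,1)$ and maximum one. For a small constant $\eta>0$ with $\eta^2<1/14$, put $r_n=\eta p^{-3}$ and
\[
\mu_j(t)=\Delta+r_n\psi(pt-j).
\]
Here $j$ runs through the $m\asymp p$ indices with $[j/p,(j+1)/p]\subset I_n$. For large $n$ we have $\mu_j\in\Hc(L)$, and $d_\infty=d_{\infty,n}=\Delta+r_n$ under $\mu_j$.

Under $\mu\equiv\Delta$, the likelihood ratios of the $\mu_j$ are independent with mean one. Their second moments are at most $\exp(2nr_n^2/p)\le n^{2\eta^2}$. Their average thus has variance at most $n^{2\eta^2}/m\to0$. It follows that $m^{-1}\sum_j\E_{\mu_j}\phi_n\le\alpha+o(1)$. Choose $j=j_n$ with $\E_{\mu_j}\phi_n\le\alpha+o(1)$.

It remains to compute $\beta_n(\mu_j)$. Let $\ell^2=2\log\{\Lambda\lambda(I_n)/(2\pi h)\}$, so that $\ell\asymp\sqrt{\log n}$. By \eqref{ratio} and Assumption~\ref{ash}, there is $c'>0$ with
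\[
\ell r_n/s\ge c'\qquad\text{and}\qquad r_n/s=O\big((nh^7\log^6n)^{1/14}\big)=o(\ell).
\]
Evaluate \eqref{defPi} for $\mu_j$ at $y=\Delta+s(\ell+x/\ell)$. The complement of the $j$th cell contributes $e^{-x}+o(1)$. The cell contributes at most
\[
C\Big(\frac1{ph}+\frac{r_n}s\Big)e^{-(1+o(1))\ell^2/2}=\Big(\frac1p+\frac{hr_n}s\Big)n^{o(1)}\to0 .
\]
In particular, $u_n=\ell-r_n/s+o(1)\to\infty$. Theorem~\ref{thmP} and Proposition~\ref{propY} give $\ell(Y_n-\Delta)/s-\ell^2\weak\Gum_0$ under $\mu_j$. Let $q$ be the $(1-\alpha)$-quantile of $\Gum_0$. Then
\[
\beta_n(\mu_j)=\pr\big(Y_n>Q_n(1-\alpha)-r_n\big)\ge1-\exp(-e^{-q+c'})+o(1).
\]
Since $1-\exp(-e^{-q+c'})>\alpha$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aue and Horv\'ath(2013)]{AH13}
Aue, A. and L. Horv\'ath (2013). Structural breaks in time series. \emph{J. Time Series Anal.} 34, 1--16.

\bibitem[Aza\"is and Wschebor(2009)]{AW09}
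Aza\"is, J.-M. and M. Wschebor (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem[Bastian(2026)]{B26}
Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

\bibitem[Bastian and Dette(2025)]{BD25}
Bastian, P. and H. Dette (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

\bibitem[Borell(1975)]{Bo75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[B\"ucher et~al.(2021)]{BDH21}
B\"ucher, A., H. Dette, and F. Heinrichs (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{Ann. Statist.} 49, 3583--3617. arXiv:2002.06143.

\bibitem[Chernozhukov et~al.(2017)]{CCK17}
Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

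\bibitem[Chernozhukov et~al.(2013)]{CLR13}
Chernozhukov, V., S. Lee, and A.~M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

\bibitem[Cuzick(1981)]{C81}
Cuzick, J. (1981). Boundary crossing probabilities for stationary Gaussian processes and Brownian motion. \emph{Trans. Amer. Math. Soc.} 263, 469--492.

\bibitem[Dette and Wu(2019)]{DW19}
Dette, H. and W. Wu (2019). Detecting relevant changes in the mean of nonstationary processes -- a mass excess approach. \emph{Ann. Statist.} 47, 3578--3608.

\bibitem[Doeblin(1940)]{Do40}
Doeblin, W. (1940). Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Math.} 9, 71--96.

\bibitem[Durbin(1985)]{D85}
Durbin, J. (1985). The first-passage density of a continuous Gaussian process to a general boundary. \emph{J. Appl. Probab.} 22, 99--122.

\bibitem[H\"ardle and Marron(1991)]{HM91}
H\"ardle, W. and J.~S. Marron (1991). Bootstrap simultaneous error bars for nonparametric regression. \emph{Ann. Statist.} 19, 778--796.

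\bibitem[Heinrichs(2026)]{H26}
Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

\bibitem[H\"usler(1990)]{Hu90}
H\"usler, J. (1990). Extreme values and high boundary crossings of locally stationary Gaussian processes. \emph{Ann. Probab.} 18, 1141--1158.

\bibitem[Lepski and Tsybakov(2000)]{LT00}
Lepski, O.~V. and A.~B. Tsybakov (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probab. Theory Related Fields} 117, 17--48.

\bibitem[M\"uller(1985)]{M85}
M\"uller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. \emph{Scand. J. Statist.} 12, 221--232.

\bibitem[M\"uller(1989)]{M89}
M\"uller, H.-G. (1989). Adaptive nonparametric peak estimation. \emph{Ann. Statist.} 17, 1053--1069.

\bibitem[Wu and Zhao(2007)]{WZ07}
Wu, W.~B. and Z. Zhao (2007). Inference of trends in time series. \emph{J. R. Stat. Soc. Ser. B} 69, 391--410.

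\bibitem[Zhou(2013)]{Z13}
Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \emph{J. Amer. Statist. Assoc.} 108, 726--740.

\end{thebibliography}

\end{document}
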